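# Extra Covariates Never Improve Precision under the Test-Negative Design: A Rao–Blackwell Identity and a Complete Ordering of Adjustment Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The test-negative design (TND) is widely used to monitor vaccine effectiveness (VE). An efficient estimator of marginal VE, called TNDDR, is available for any given set of confounders, but how its precision depends on that set has not been determined. In cohort studies, adjusting for additional risk factors can only help. We show that under the TND it can only hurt. For two nested valid adjustments, the efficient influence function of the smaller is the conditional expectation of that of the larger, under arbitrary effect modification. The identity reflects a sufficiency property that holds at every sample size. We then compare all valid sets in a causal graph with hidden variables. One set is at least as precise as another at every distribution exactly when a single d-separation holds; otherwise their variance ratio is unbounded. Consequently, distinct minimal valid sets are never comparable, and the existence of an optimal set can be decided in polynomial time. A pooled estimator is asymptotically at least as precise as TNDDR with any valid set of measured covariates.

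## 1 Introduction

A test-negative study recruits patients who seek care for a specified set of symptoms, and compares vaccination between those who test positive for the target pathogen and those who test negative (Jackson and Nelson, 2013; Sullivan et al., 2016). Schnitzer (2022) showed that such data identify the marginal risk ratio in the source population. Jiang et al. (2023) derived its efficient influence function (EIF) and proposed the doubly robust estimator TNDDR. Liu et al. (2026) applied this estimator to other case-control designs and observed that its variance increases when fitted case probabilities approach one. These papers take the covariates as given. Linked health databases offer many candidates, so it is natural to ask which should be used.

For cohort sampling there is a detailed answer. Adding covariates that are conditionally independent of treatment never increases the efficiency bound. Without hidden variables, the causal graph determines a set that is optimal at every distribution (Rotnitzky and Smucler, 2020; Henckel et al., 2022). With hidden variables there is still a best set among the minimal ones (Smucler et al., 2022). Kim et al. (2026) characterized when an overall optimum exists and showed that deciding this is coNP-complete. For effects among the treated, adding a risk factor can change the bound in either direction (White and Lu, 2011; Okubo, 2026).

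For case-control sampling, the closest earlier results concern a conditional odds ratio or rate ratio that is constant across strata. Unnecessary stratification is known to cost precision for such parameters (Day et al., 1980; Robinson and Jewell, 1991; De Stavola and Cox, 2008). This does not settle the marginal problem: in a randomized cohort, the same risk factor lowers the precision of the logistic coefficient and raises that of the marginal risk ratio. To our knowledge, there is no corresponding theory for the nonparametric marginal estimand under the TND.

We develop that theory here. First, enlarging a valid adjustment only adds asymptotically independent noise to TNDDR (Theorem 1), and no other regular estimator can extract information from the added covariates (Theorem 2). Second, we give a necessary and sufficient graphical criterion for comparing any two valid sets, nested or not (Theorem 3). The resulting order differs sharply from the cohort order. In particular, the cohort-optimal set can be worse than another valid set by an arbitrarily large factor.

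Section 2 describes the setting and Section 3 states the results. Section 4 gives exact numerical examples, Section 5 revisits the published Québec analysis, and Section 6 concludes. Proofs are in the supplementary material.

## 2 Background and Problem Setting

### 2.1 Notation and target parameter

Let $\mathbb P$ be the population law and $V\in\{0,1\}$ the vaccination status. Let $W_2$ and $W_1$ indicate symptomatic infection with the target pathogen and with another pathogen, respectively. As in Jiang et al. (2023), we assume that these events do not overlap. Let $B$ indicate that a person would seek care and be tested if symptomatic. The case and control indicators are $Y=BW_2$ and $N=BW_1$.

The data are $n$ independent draws from $\mathbb P_{TND}=\mathbb P(\cdot\mid Y+N=1)$. Write $\mathbb P_1$ and $\mathbb P_0$ for the laws among cases and controls, and $\rho=\mathbb P_{TND}(Y=1)$. With potential outcomes $Y^*(v)$ satisfying $Y=Y^*(V)$, the target is

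$$
\theta=\log\frac{\mathbb P(Y^*(1)=1)}{\mathbb P(Y^*(0)=1)},\qquad VE=1-e^{\theta},
$$

where both risks are assumed positive.

### 2.2 Valid adjustments and their efficiency bounds

For a vector $C$ of baseline covariates, or any function of them, define

$$
\pi_v(C)=\mathbb P_{TND}(V=v\mid C,Y=0),\qquad
o_v(C)=\frac{\mathbb P_{TND}(Y=1\mid V=v,C)}{\mathbb P_{TND}(Y=0\mid V=v,C)} .
$$

We assume throughout that each $\pi_v$ is bounded away from zero and each $o_v$ is bounded. We call $C$ *valid at* $\mathbb P$ if

$$
\mathbb P(Y^*(v)=1\mid C)=o_v(C)\,\mathbb P(N=1\mid C),\qquad v=0,1. \tag{1}
$$

Under positivity, this follows from conditional exchangeability, $Y^*(v)\perp V\mid C$, together with control exchangeability, $N\perp V\mid C$. Taking expectations in (1) shows that

$$
\psi_v:=\mathbb E_{TND}[(1-Y)\,o_v(C)]=\frac{\mathbb P(Y^*(v)=1)}{\mathbb P(Y+N=1)}
$$

is the same for all valid $C$, and that $\theta=\log(\psi_1/\psi_0)$.

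By Lemma 1 of Jiang et al. (2023), the EIF of $\psi_v$ in the nonparametric model for $(C,V,Y)$ is $\phi_{v,C}-\psi_v$, where

$$
\phi_{v,C}=\frac{Y\,\mathbb I(V=v)-(1-Y)\,o_v(C)\{\mathbb I(V=v)-\pi_v(C)\}}{\pi_v(C)} . \tag{2}
$$

The EIF of $\theta$ is therefore $\varphi_C=\phi_{1,C}/\psi_1-\phi_{0,C}/\psi_0$. Let $\hat\theta_C$ be the logarithm of the TNDDR risk ratio estimator. It is asymptotically linear with influence function $\varphi_C$ when the cross-fitted nuisance estimators obey the bounds above and have $L_2$ error $o_p(n^{-1/4})$. We compare the asymptotic variances $\sigma_C^2=\mathbb E_{TND}[\varphi_C^2]$.

**Lemma 1.** *For valid $C$,*

$$
\sigma_C^2=(1-\rho)\,\mathbb E_0\left[\sum_v\frac{o_v}{\psi_v^2\pi_v}+\pi_0\pi_1\Big(\sum_v\frac{o_v}{\psi_v\pi_v}\Big)^2\right]. \tag{3}
$$

*If $o_0=o_1$, and $r(C)$ is the density of the case law of $C$ with respect to its control law, then*

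$$
\sigma_C^2=\mathbb E_0\left[\frac1{\pi_0\pi_1}\Big(\frac r\rho+\frac{r^2}{1-\rho}\Big)\right]. \tag{4}
$$

**Proof:** See Appendix A.

### 2.3 Graphical model

Let $\mathcal G$ be a finite directed acyclic graph (DAG) on $V,W_1,W_2,B$ and a set $\mathcal X$ of covariates, measured or not. The only edge leaving the first four vertices is $V\to W_2$. Intermediate variables, such as infection status, are absorbed into $W_1$ and $W_2$. The model $\mathcal P(\mathcal G)$ consists of the laws with the following properties.

- Each covariate takes finitely many values, with no bound on their number. The joint mass function of the covariates is positive and factorizes according to $\mathcal G$.
- Given the covariates, $V$, $B$ and $(W_1,W_2^*(0),W_2^*(1))$ are independent. Here $W_1W_2^*(v)=0$ and $Y^*(v)=BW_2^*(v)$.
- Given the covariates, each of $V,B,W_1,W_2^*(v)$ equals one with a probability in $(0,1)$ that depends only on the covariate parents of its vertex.

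Let $\mathcal G'$ be $\mathcal G$ without the edge $V\to W_2$. All d-separations $\perp_d$ and ancestor sets $\mathrm{An}(\cdot)$ refer to $\mathcal G'$, and each vertex is its own ancestor. Put $T=\{V,W_1,W_2\}$.

**Lemma 2.** *A set $C\subseteq\mathcal X$ is valid at every law in $\mathcal P(\mathcal G)$ if and only if $V\perp_d\{W_1,W_2\}\mid C\cup\{B\}$. In that case*

$$
\pi_v(C)=\mathbb P(V=v\mid C,B=1),\qquad
o_v(C)=\frac{\mathbb P(W_2^*(v)=1\mid C,B=1)}{\mathbb P(W_1=1\mid C,B=1)} . \tag{5}
$$

**Proof:** See Appendix C.

In the graphical model we call these sets *valid*, and *minimal* if no proper subset is valid. Lemma 2 is the back-door criterion among care seekers. It allows an unmeasured common cause of vaccination and care seeking, which is the usual motivation for the design.

## 3 Methodology

### 3.1 Efficiency theory for nested adjustments

The first result needs no graph and allows arbitrary covariates.

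**Theorem 1 (Rao–Blackwell identity).** *Suppose that $C$ is a function of $C'$ and that both are valid at $\mathbb P$. Then*

$$
\mathbb E_{TND}[\phi_{v,C'}\mid C,V,Y]=\phi_{v,C},\qquad v=0,1,
$$

*and hence*

$$
\sigma_{C'}^2=\sigma_C^2+\mathbb E_{TND}\big[\operatorname{var}_{TND}(\varphi_{C'}\mid C,V,Y)\big]\ \ge\ \sigma_C^2 .
$$

*Equality holds if and only if $\varphi_{C'}=\varphi_C$ almost surely.*

**Proof:** See Appendix A.

The added covariates may be risk factors, effect modifiers, instruments, causes of the control illness, or any mixture of these. The same variance ordering holds for every smooth function of $(\psi_0,\psi_1)$ and the crude table of $(V,Y)$. One such function is the identifying formula of Liu et al. (2026) for the risk ratio among the vaccinated.

Theorem 1 also shows that $\hat\theta_{C'}-\hat\theta_C$ is asymptotically independent of $\hat\theta_C$, with variance $(\sigma^2_{C'}-\sigma^2_C)/n$. When this variance is positive, a change in estimate can be tested from the two standard errors alone, as in Hausman (1978).

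One might hope that a better estimator could profit from the added covariates, for example by using the knowledge that they do not affect vaccination. The next theorem rules this out. Let $C'$ take finitely many values, let $C$ be a function of it, and consider positive laws of $(C',V,Y)$. Write such a law as $Q\otimes K$, where $Q$ is the law of $(C,V,Y)$ and $K$ is the kernel

$$
k_{yv}(c'\mid c)=\mathbb P_{TND}(C'=c'\mid C=c,V=v,Y=y).
$$

**Theorem 2 (Sufficiency).**

*(a) $Q\otimes K$ is the TND law of a population in which both $C$ and $C'$ are valid if and only if*

$$
\kappa_v(c):=\sum_{c'}\frac{k_{1v}(c'\mid c)\,k_{0,1-v}(c'\mid c)}{k_{0v}(c'\mid c)}=1\quad\text{for all }v,c, \tag{6}
$$

*where the sum is over the values $c'$ compatible with $c$. In that case $\theta$ depends on $Q$ alone.*

*Now let $\mathcal K$ be any nonempty set of kernels satisfying (6), and consider the model $\{Q\otimes K: Q\text{ positive},\ K\in\mathcal K\}$.*

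*(b) Fix $n$, $K\in\mathcal K$ and any procedure $\delta$ based on $(C_i',V_i,Y_i)_{i\le n}$. There is a randomized procedure $\delta_K$, based only on $(C_i,V_i,Y_i)_{i\le n}$, whose distribution under every $Q$ is that of $\delta$ under $Q\otimes K$.*

*(c) The efficiency bound for $\theta$ in this model is $\sigma_C^2$, even if $K$ is known.*

**Proof:** See Appendix B.

Knowing that the added covariates are pure risk factors amounts to $k_{00}=k_{01}$, and knowing that they are instruments amounts to $k_{1v}=k_{0v}$. Each defines a set $\mathcal K$ covered by the theorem. By (b), whichever $K$ is true, any confidence interval valid over the model is matched in length distribution by a valid interval that ignores the added covariates.

This is sufficiency in the presence of nuisance parameters in the sense of Fraser (1956), and $\kappa_v$ is a version of the confounding factor of Miettinen (1972). The important point is that (6) does not involve $Q$. In a cohort, independence between a risk factor and treatment concerns a mixture of cases and non-cases. It therefore links $K$ to $Q$, which is how the risk factor becomes informative.

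### 3.2 A complete graphical ordering of adjustment sets

For valid sets, say that $C$ *dominates* $C'$ if $\sigma_C^2\le\sigma_{C'}^2$ at every law in $\mathcal P(\mathcal G)$.

**Theorem 3.** *Let $C$ and $C'$ be valid, and put $S=C'\cap\mathrm{An}(C\cup T\cup\{B\})$. The following are equivalent:*

1. *$C$ dominates $C'$;*
2. *$\sup_{\mathbb P\in\mathcal P(\mathcal G)}\sigma_C^2/\sigma_{C'}^2<\infty$;*
3. *$(C\setminus C')\perp_d T\mid S\cup\{B\}$.*

**Proof:** See Appendix D.

Condition 3 holds trivially when $C\subseteq C'$, but it also orders sets that are not nested. If the covariate edges are $V\leftarrow X_1\to X_2\to X_3\to W_2$, then $\{X_2\}$ dominates $\{X_1,X_3\}$.

The two illnesses must be treated jointly. Take the edges $W_2\leftarrow U\to X_2\leftarrow X_1$ and $X_2\to W_1$. Here $X_1$ is independent of the target illness and affects the control illness only through $X_2$. Nevertheless, $\{X_1\}$ can be arbitrarily worse than $\{X_2\}$. By (4), precision depends on how well the covariates distinguish cases from controls, and the associations of $X_2$ with the two illnesses can cancel. Producing this cancellation in an arbitrary graph is the main step of the proof.

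Now let $\mathcal O\subseteq\mathcal X$ be the measured covariates, and suppose that $\mathcal O$ contains a valid set.

**Corollary 1 (Admissible and optimal sets).** *Consider the valid subsets of $\mathcal O$.*

*(a) Each is dominated by its minimal valid subsets.*

*(b) If $C$ dominates a minimal set $C'$, then $C\supseteq C'$ and the two variances are always equal. For distinct minimal sets, the variance ratio is unbounded in both directions.*

*(c) Let $C^*$ consist of those $x\in\mathcal O$ for which $(\mathcal O\setminus\{x\})\cap\mathrm{An}(T\cup\{B\})$ is not valid. If $C^*$ is valid, it dominates every valid set. Otherwise, every valid $C$ satisfies*

$$
\sup_{\mathbb P\in\mathcal P(\mathcal G)}\ \frac{\sigma_C^2}{\min_{D\subseteq\mathcal O\text{ valid}}\sigma_D^2}=\infty .
$$

Thus $|\mathcal O|+1$ d-separation tests decide whether an optimal set exists and find it when it does. When none exists, no set chosen from the graph alone has bounded efficiency loss.

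A stronger statement holds when the graph does not distinguish the causes of the two illnesses, as in the DAG of Jiang et al. (2023).

**Corollary 2.** *Suppose that $W_1$ and $W_2$ have the same covariate parents. For each valid $C'$ there is a sequence of laws in $\mathcal P(\mathcal G)$ along which $\sigma^2_{C'}$ is bounded, while $\sigma_C^2\to\infty$ for every valid $C$ that does not dominate $C'$. In particular, each minimal set can outperform all other minimal sets simultaneously by an arbitrarily large factor.*

Appendix E proves both corollaries.

### 3.3 Estimation and inference

By Corollary 1, only minimal sets need to be considered, and the choice among them must use the data.

> **Algorithm 1: Pooled TNDDR**
>
> **Step 1:** List the minimal valid sets $C_1,\dots,C_J\subseteq\mathcal O$, for example with the methods of van der Zander et al. (2019).
>
> **Step 2:** Compute each $\hat\theta_{C_j}$ and the sample covariance matrix $\hat\Sigma$ of their estimated influence functions.
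>
> **Step 3:** Let $\hat\lambda$ minimize $\lambda^\top\hat\Sigma\lambda$ over $\lambda_j\ge0$ with $\sum_j\lambda_j=1$, and let $\hat\tau^2$ be the minimum. Report $\tilde\theta=\sum_j\hat\lambda_j\hat\theta_{C_j}$ with standard error $\hat\tau/\sqrt n$.

**Corollary 3.** *Suppose that each $\hat\theta_{C_j}$ is asymptotically linear with influence function $\varphi_{C_j}$ and that $\hat\Sigma$ is consistent. Then $\sqrt n(\tilde\theta-\theta)\rightsquigarrow\mathcal N(0,\tau^2)$ and $\hat\tau^2\to\tau^2$ in probability, where $0<\tau^2\le\sigma_C^2$ for every valid $C\subseteq\mathcal O$.*

**Proof:** See Appendix E.

## 4 Numerical Studies

The values below are exact evaluations of (4), up to rounding. In both studies the vaccine has no effect, and $W_1$ and $B$ do not depend on the covariates.

### 4.1 Assessing the cost of a risk factor

A binary covariate $X$ is independent of vaccination, has prevalence $0.1$, and multiplies the risk of the target illness by $R$. Then

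$$
\frac{\sigma^2_{\{X\}}}{\sigma^2_{\emptyset}}=1-\rho+\rho\,\frac{0.9+0.1R^2}{(0.9+0.1R)^2}.
$$

Table 1 shows that the loss is small when cases are rare and can be substantial when they are common.

*Table 1: Variance inflation from adjusting for a pure risk factor.*

| Case fraction $\rho$ | $R=2$ | $R=5$ | $R=10$ |
|---|---|---|---|
| 0.05 | 1.004 | 1.037 | 1.101 |
| 0.60 | 1.045 | 1.441 | 2.212 |

### 4.2 Comparing two minimal sets

Take $V\leftarrow X_1\to X_2\to W_2$, for which $\{X_2\}$ is always optimal in a cohort. Let $X_1$ be uniform on $\{-1,1\}$, and let $X_2$ equal $X_1$ with probability $3/4$ and $-X_1$ otherwise. Set $\mathbb P(V=1\mid X_1)=1/2+aX_1$, let the target risk be proportional to $1+bX_2$, and take $\rho=1/2$. Table 2 shows that either minimal set can be the better one.

*Table 2: Asymptotic variances $\sigma_C^2$.*

| $(a,b)$ | $\{X_1\}$ | $\{X_2\}$ | $\{X_1,X_2\}$ |
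|---|---|---|---|
| $(0.45,\,0.2)$ | 84.6 | 20.5 | 85.9 |
| $(0.10,\,0.9)$ | 18.4 | 22.7 | 23.4 |

## 5 Real Data Illustration

Published counts are enough to assess how much the choice of covariates could matter in the Québec study of Jiang et al. (2023). Since $\psi_v=\mathbb E_{TND}[Y\,\mathbb I(V=v)/\pi_v]$, the Cauchy–Schwarz inequality gives, for every valid $C$,

$$
\sigma_C^2\ \ge\ \sum_v\frac{\mathbb E_{TND}[Y\,\mathbb I(V=v)/\pi_v^2]}{\psi_v^2}\ \ge\ \sum_v\frac1{\mathbb P_{TND}(Y=1,V=v)} .
$$

That study had 1,778 exposed cases and 1,323 unexposed cases. The estimated lower bound on the standard error of the log risk ratio is therefore $0.0363$. The reported machine learning TNDDR interval, $(0.599,0.696)$, corresponds to about $0.038$. A different adjustment set could thus reduce the variance by at most about 10%. This is consistent with Table 1, since the study had nearly twenty controls per case.

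## 6 Conclusion and Discussion

Under the TND, enlarging an adjustment that is already valid brings no gain in precision for marginal VE. The graph determines exactly which valid sets can be discarded, and the remaining minimal sets can be pooled using the data.

All our comparisons assume validity. A covariate that may be a confounder can still be worth including, and Theorem 1 gives the price of that protection. The unbounded ratios in Theorem 3 arise as overlap deteriorates, and the constructions use covariates with several levels. We have not shown that Algorithm 1 attains the efficiency bound of the full graphical model, and the number of minimal sets can be large. Multivalued vaccination status and matched sampling of controls remain to be studied.

# Supplementary Material

## A Proofs of Lemma 1 and Theorem 1

By the definitions of $\pi_w$ and $o_w$, for any adjustment $D$, any bounded $g$ and $w,y\in\{0,1\}$,

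$$
\mathbb E_{TND}[g(D)\,\mathbb I(V=w,Y=y)]=(1-\rho)\,\mathbb E_0[g(D)\,\pi_w(D)\,o_w(D)^y]. \tag{A.1}
$$

**Lemma 1.** Put $z=\sum_vo_v/(\psi_v\pi_v)$. By (2), $\varphi_C$ equals $\pm1/(\psi_v\pi_v)$ for a case with $V=v$. It equals $-\pi_0z$ for a vaccinated control and $\pi_1z$ for an unvaccinated control. Squaring and applying (A.1) gives (3), because $\pi_1\pi_0^2+\pi_0\pi_1^2=\pi_0\pi_1$. If $o_0=o_1$, summing (A.1) over $w$ gives $o_v=\rho r/(1-\rho)$ and $\psi_v=\rho$. Substitution gives (4). ∎

**Theorem 1.** Primes denote nuisance functions based on $C'$, and $\bar v=1-v$. Apply (A.1) to functions of $C$, first with $D=C$ and then with $D=C'$. This gives

$$
\mathbb E_0[\pi_w'(o_w')^y\mid C]=\pi_wo_w^y, \tag{A.2}
$$

and therefore, almost surely on $\{V=w,Y=y\}$,

$$
\mathbb E_{TND}[g(C')\mid C,V=w,Y=y]=\frac{\mathbb E_0[g(C')\,\pi_w'(o_w')^y\mid C]}{\pi_wo_w^y}. \tag{A.3}
$$

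Validity of both adjustments and iterated expectation give

$$
o_v\,\mathbb P(N=1\mid C)=\mathbb P(Y^*(v)=1\mid C)=\mathbb E[o_v'N\mid C].
$$

Thus

$$
\mathbb E_0[o_v'\mid C]=o_v . \tag{A.4}
$$

Subtracting (A.2) with $w=v$ and $y=1$ yields

$$
\mathbb E_0[o_v'\pi_{\bar v}'\mid C]=o_v\pi_{\bar v}. \tag{A.5}
$$

Now evaluate (A.3) in each of the four cells, using (A.4) in the first row and (A.5) in the last two.

| $(Y,V)$ | $\phi_{v,C'}$ | Conditional mean given $(C,V,Y)$ |
|---|---|---|
| $(1,v)$ | $1/\pi_v'$ | $o_v/(\pi_vo_v)=1/\pi_v$ |
| $(1,\bar v)$ | $0$ | $0$ |
| $(0,v)$ | $-o_v'\pi_{\bar v}'/\pi_v'$ | $-o_v\pi_{\bar v}/\pi_v$ |
| $(0,\bar v)$ | $o_v'$ | $o_v\pi_{\bar v}/\pi_{\bar v}=o_v$ |

The last column is $\phi_{v,C}$. Since $\psi_v$ is the same for both adjustments, $\mathbb E_{TND}[\varphi_{C'}\mid C,V,Y]=\varphi_C$. The law of total variance completes the proof. ∎

## B Proof of Theorem 2

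(a) Bayes' rule gives $o_v'=o_vk_{1v}/k_{0v}$. The control law of $C'$ given $C$ is $\pi_vk_{0v}+\pi_{\bar v}k_{0\bar v}$. Hence

$$
\mathbb E_0[o_v'\mid C]=o_v\{\pi_v+\pi_{\bar v}\kappa_v(C)\},
$$

so (6) is equivalent to (A.4). This proves necessity.

Conversely, suppose that (6) holds. Construct a population by drawing $C'$ from the control law of $Q\otimes K$, drawing $V$ from $\pi'$, and setting $B=1$. Independently of $V$ given $C'$, let $\{N=1\}$, $\{Y^*(0)=1\}$ and $\{Y^*(1)=1\}$ be disjoint events with probabilities $\xi$, $\xi o_0'$ and $\xi o_1'$, for a small constant $\xi>0$. By (A.1), the TND law is $Q\otimes K$. Condition (1) holds for $C'$ by construction and for $C$ by (A.4). Finally, validity of $C$ expresses $\theta$ as a functional of $Q$.

(b) Draw $\tilde C_i'$ independently from $K(\cdot\mid C_i,V_i,Y_i)$ and apply $\delta$ to $(\tilde C_i',V_i,Y_i)_{i\le n}$. These are independent draws from $Q\otimes K$.

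(c) Since $\theta$ depends only on $Q$, the function $\varphi_C$ is a gradient. It is also a mean-zero function of $(C,V,Y)$, and hence the score of a submodel in which $Q$ varies and $K$ is fixed. A gradient that lies in the tangent space is the EIF. ∎

## C Proof of Lemma 2

None of the quantities in (1) or (5) depends on how $W_1$ and $W_2^*(v)$ are coupled given the covariates. For each $v$, we may therefore compute them under the law that makes these two variables conditionally independent. That law factorizes according to $\mathcal G'$. The stated d-separation then gives $V\perp W_1\mid C,B$ and $V\perp W_2^*(v)\mid C,B$. These imply (5), and (5) implies (1).

Conversely, suppose that $V$ is d-connected to some $W_j$ given $C\cup\{B\}$. Almost every binary law that factorizes according to a DAG has only the conditional independences implied by d-separation (Meek, 1995). Choose a positive such law for $\mathcal G'$, and relabel $B$ so that $V$ and $W_j$ are dependent given $C$ and $B=1$. Halve the conditional probability of $W_j=1$, and give the other illness constant probability $1/2$, so that the two can be made disjoint. Take $W_2^*(0)=W_2^*(1)$. Then $o_0\ne o_1$ at some value of $C$, which contradicts (1). ∎

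## D Proof of Theorem 3

### D.1 Preliminaries

The moral graph of a DAG is obtained by joining vertices that have a common child and dropping all directions. For disjoint sets, $D_1\perp_dD_2\mid D_3$ holds if and only if $D_3$ meets every path from $D_1$ to $D_2$ in the moral graph of $\mathrm{An}(D_1\cup D_2\cup D_3)$ (Lauritzen et al., 1990).

For $D\subseteq\mathcal X$, put $A(D)=\mathrm{An}(D\cup T\cup\{B\})$. Let $M(D)$ be the moral graph of $A(D)$, with the vertex $B$ deleted afterwards. We use three immediate facts.

- **(M1)** $D$ is valid if and only if it meets every path from $V$ to $\{W_1,W_2\}$ in $M(D)$.
- **(M2)** Condition 3 holds if and only if $C'$ meets every path from $T$ to $C\setminus C'$ in $M(C)$.
- **(M3)** If $A(D)\subseteq A(D')$, then $M(D)$ is a subgraph of $M(D')$.

We also need the following standard restriction property (see van der Zander et al., 2019).

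**Lemma 3.** *If $D$ is valid, then $D\cap A(C)$ is valid for any $C\subseteq\mathcal X$.*

*Proof.* Put $D_0=D\cap A(C)$, so that $A(D_0)\subseteq A(D)\cap A(C)$. A path from $V$ to $\{W_1,W_2\}$ in $M(D_0)$ lies in $M(D)$ and so meets $D$. All its vertices lie in $A(C)$, so it meets $D_0$. ∎

### D.2 Condition 3 implies condition 1

By Lemma 3, $S$ is valid. Since $C\setminus S=C\setminus C'$, condition 3 and weak union give

$$
V\perp_d(C\setminus S)\mid S\cup\{B,W_1,W_2\}.
$$

Contraction with the validity of $S$, followed by weak union, shows that $C\cup S$ is valid. By condition 3 and the factorization used in Appendix C, the functions in (5) are the same for $C\cup S$ as for $S$. Two applications of Theorem 1 now give

$$
\sigma_C^2\le\sigma_{C\cup S}^2=\sigma_S^2\le\sigma_{C'}^2 .
$$

Condition 1 clearly implies condition 2. It remains to show that the ratio is unbounded when condition 3 fails.

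### D.3 Reduction to a chain of bits

The idea of passing sums modulo 2 through colliders appears in Evans (2021). We write $\oplus$ for addition modulo 2.

**Lemma 4.** *Suppose that $C$ is valid and condition 3 fails. Then there are $t\in T$, an integer $\ell\ge1$ and receivers $e_1,\dots,e_{\ell-1}\in C\cup T\cup\{B\}$ with the following properties.*

*(a) If $t=V$, no receiver is $W_1$ or $W_2$. If $t\ne V$, no receiver is $V$.*

*(b) Let $u_1,\dots,u_\ell$ be any independent bits, and put $m_i=u_i\oplus u_{i+1}$. The covariates can be defined as tuples of bits, with a law that factorizes according to $\mathcal G$, so that:*

- *$C'$ is a function of $m=(m_1,\dots,m_{\ell-1})$;*
- *$C$ determines $u_\ell$ and every $m_i$ with $e_i\in C$;*
- *the covariate parents of $t$ determine $u_1$;*
- *if $e_i\notin C$, the covariate parents of $e_i$ determine $m_i$.*

*Proof.* By (M2), some path in $M(C)$ from $T$ to $C\setminus C'$ avoids $C'$. Let $t=x_0,x_1,\dots,x_\ell$ be a shortest one. Its interior avoids $T\cup C$. Since $t$ has no children in $\mathcal G'$, the vertex $x_1$ is a parent of $t$.

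For $1\le i<\ell$, the definition of the moral graph provides $d_i\in A(C)$ such that each of $x_i,x_{i+1}$ either equals $d_i$ or is a parent of it. Follow a directed path $\gamma_i$, possibly trivial, from $d_i$ until it first meets $C\cup T\cup\{B\}$. Let $e_i$ be its endpoint.

If $e_i\in T$, then $x_0,\dots,x_i$ followed by $\gamma_i$ is a walk in $M(C)$ from $t$ to $e_i$ that avoids $C$. By (M1), it cannot join $V$ to $W_1$ or $W_2$. This proves (a).

For (b), let $x_i$ generate and store $u_i$. Let $d_i$ compute $m_i$, and let every covariate on $\gamma_i$ store $m_i$ and pass it on. The value of a covariate is the tuple of all bits it stores, and is constant if it stores none. Each covariate is then a function of its parents and its own independent bit, even when the paths intersect. Only $x_1,\dots,x_\ell$ store a bit $u_i$, and none of them belongs to $C'$. The four properties follow. ∎

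In the constructions below, $W_2^*(0)=W_2^*(1)$, so (4) applies. We write $w_1,w_2$ for the probabilities of the two illnesses given the covariates. We set $B=1$ exactly when $m_i=0$ for all $i$ with $e_i=B$.

These laws are not positive, but this causes no difficulty. In each of them, the conditional probabilities of $V,W_1,W_2$ lie in $(0,1)$ for every configuration of the parents, and $\mathbb P(B=1)>0$. Mix the conditional law of each covariate, and that of $B$, with a uniform law of weight $\zeta>0$. The result belongs to $\mathcal P(\mathcal G)$. By (5), as $\zeta\to0$ the functions $\pi_v$ and $o_v$ stay in fixed compact subsets of $(0,1)$ and $(0,\infty)$. They converge on cells of positive limiting control probability, and the other cells contribute $o(1)$ to (3). Thus all the variances converge, and it suffices to work with $\zeta=0$.

### D.4 The case $t=V$

Take fair bits and put $\alpha=u_1\oplus\bigoplus_{e_i=V}m_i$, which is a function of the parents of $V$. Since $u_1$ is independent of $m$, the bit $\alpha$ is fair and independent of $(C',B)$. On $\{B=1\}$, Lemma 4(a) gives

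$$
\alpha=u_\ell\oplus\bigoplus_{e_i\in C}m_i,
$$

which is a function of $C$.

Let $V=1$ with probability $\epsilon$ if $\alpha=0$ and $1-\epsilon$ if $\alpha=1$, and let $w_1=w_2=1/3$. Then $r=1$ and $\rho=1/2$, so (4) gives

$$
\sigma_{C'}^2=16,\qquad \sigma_C^2=\frac4{\epsilon(1-\epsilon)} .
$$

The ratio diverges as $\epsilon\to0$.

### D.5 The case $t\in\{W_1,W_2\}$

Let $V$ be an independent fair bit. We specify $w_1$ and $w_2$ up to constant factors, which are chosen so that both are at most $1/3$ and $\rho=1/2$. For any function $D$ of the bits, put

$$
\chi_D=\sum_d\frac{\mathbb P_1(D=d)^2}{\mathbb P_0(D=d)}\ \ge1 .
$$

By (4), $\sigma_D^2=8(1+\chi_D)$ for valid $D$. The event

$$
\mathcal E=\{u_\ell=1,\ \ m_i=0\text{ whenever }e_i\in C\}
$$

is determined by $C$. The Cauchy–Schwarz inequality gives $\chi_{C'}\le\chi_m$ and $\chi_C\ge\mathbb P_1(\mathcal E)^2/\mathbb P_0(\mathcal E)$. Therefore

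$$
\frac{\sigma^2_{C'}}{\sigma_C^2}\le\frac{2\,\chi_m\,\mathbb P_0(\mathcal E)}{\mathbb P_1(\mathcal E)^2}. \tag{D.1}
$$

We will make the right side arbitrarily small. The configurations $u=(1,\dots,1)$ and $u=(0,\dots,0)$ both give $m=0$, so $C'$ cannot distinguish them, whereas $\mathcal E$ does. We arrange that this cell dominates $\chi_m$, with cases in the first configuration and controls in the second.

*Construction.* Fix $\epsilon,\eta\in(0,1)$. For $1\le i<\ell$, put $L_i=10^{-i}$, and let $h_i=-L_i$ if $e_i=W_2$ and $h_i=L_i$ otherwise. Give $u_{i+1}$ mass proportional to $\epsilon^{h_i(1-u_{i+1})}$, and set

$$
w_j\propto g_j(u_1)\prod_{i:\,e_i=W_j}\epsilon^{2L_im_i},\qquad j=1,2 .
$$

The law of $u_1$ and the factors $g_j$ depend on $t$.

- If $t=W_2$, give $u_1$ mass proportional to $\eta^{u_1}$, and take $g_2=\eta^{2(1-u_1)}$ and $g_1=1$.
- If $t=W_1$, give $u_1$ mass proportional to $\eta^{1-u_1}$, and take $g_1=\eta^{2u_1}$ and $g_2=1$.

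By Lemma 4(b), each $w_j$ is a function of the covariate parents of $W_j$.

*The limit $\eta\to0$.* With either choice of $t$, the parameter $\eta$ enters the unnormalized case law through the factor $\eta^{1-u_1}$, and the unnormalized control law through $\eta^{u_1}$. In the limit, cases have $u_1=1$ and controls have $u_1=0$.

Put $s_i=m_1\oplus\dots\oplus m_i=u_1\oplus u_{i+1}$ and $\mathcal M=\{m:m_i=0\text{ whenever }e_i=B\}$. The limiting laws of $m$ on $\mathcal M$ are $\mathbb P_y(m)=\epsilon^{F_y(m)}/\Gamma_y$, where $\Gamma_y$ is a normalizing constant and

$$
F_1(m)=\sum_ih_is_i+2\sum_{e_i=W_2}L_im_i,\qquad
F_0(m)=-\sum_ih_is_i+2\sum_{e_i=W_1}L_im_i .
$$

Both laws are positive on $\mathcal M$, and $\mathbb P_1(\mathcal E)\ge\mathbb P_1(m=0)=1/\Gamma_1$. Hence, for fixed $\epsilon$, the right side of (D.1) is continuous at $\eta=0$. It suffices to show that its value there tends to zero as $\epsilon\to0$.

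*The exponents.* Let $m\in\mathcal M$ be nonzero, with first nonzero coordinate $p$. Then $e_p\ne B$ and $s_p=1$, and all terms with $i<p$ vanish. The terms with index $p$ are as follows.

| Receiver $e_p$ | Term of $F_1$ | Term of $F_0$ | Term of $2F_1-F_0$ |
|---|---|---|---|
| in $C$ | $L_p$ | $-L_p$ | $3L_p$ |
| $W_1$ | $L_p$ | $L_p$ | $L_p$ |
| $W_2$ | $L_p$ | $L_p$ | $L_p$ |

Each index $i>p$ contributes at least $-3L_i$ to $2F_1-F_0$ and at least $-L_i$ to $F_0$. Since $\sum_{i>p}L_i<L_p/9$, we obtain

$$
2F_1(m)-F_0(m)>0,\qquad\text{and}\qquad F_0(m)>0\ \text{ if }e_p\notin C . \tag{D.2}
$$

*Conclusion.* Since $F_y(0)=0$, the first inequality in (D.2) gives, as $\epsilon\to0$,

$$
\chi_m=\frac{\Gamma_0}{\Gamma_1^2}\sum_{m\in\mathcal M}\epsilon^{2F_1(m)-F_0(m)}=\frac{\Gamma_0}{\Gamma_1^2}\{1+o(1)\}.
$$

A control in $\mathcal E$ has $u_1=0$ and $u_\ell=1$, so its $m$ is nonzero. The definition of $\mathcal E$ forces $e_p\notin C$. The second inequality in (D.2) therefore gives $\Gamma_0\,\mathbb P_0(\mathcal E)\to0$. Using $\mathbb P_1(\mathcal E)\ge1/\Gamma_1$, the right side of (D.1) is at most

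$$
2\{1+o(1)\}\,\Gamma_0\,\mathbb P_0(\mathcal E)\longrightarrow0 .
$$

This proves Theorem 3. ∎

## E Proofs of the Corollaries

**Corollary 1.** Part (a) follows from Theorem 1.

For (b), Lemma 3 and minimality give $C'\subseteq A(C)$. Fix $x\in C'$. Since $C'\setminus\{x\}$ is not valid, some path from $V$ to $\{W_1,W_2\}$ in $M(C'\setminus\{x\})$ avoids $C'\setminus\{x\}$. By (M3) this path lies in $M(C)$, so it contains a vertex $z\in C$. If $z\ne x$, then $z\in C\setminus C'$, and one of the two segments from $z$ to an endpoint avoids $x$ and hence avoids $C'$. This contradicts Theorem 3 and (M2). Thus $x\in C$, and so $C'\subseteq C$. Theorem 1 gives the reverse variance inequality. Distinct minimal sets are not nested, so neither dominates the other, and Theorem 3 shows that both ratios are unbounded.

For (c), Lemma 3 with $C=\emptyset$ shows that $x\in C^*$ exactly when $\mathcal O\setminus\{x\}$ has no valid subset. Thus $C^*$ is the intersection of all valid subsets of $\mathcal O$. If it is valid, it dominates them by Theorem 1. Conversely, suppose that the supremum is finite for some valid $C$. By Theorem 3, $C$ dominates every minimal set, and so does any minimal valid subset of $C$. By (b) there is then only one minimal set. It equals $C^*$, which is therefore valid. ∎

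**Corollary 2.** Let $C_1,\dots,C_J$ be the valid sets that do not dominate $C'$. Apply Lemma 4 to each pair $(C_j,C')$, using independent fair bits, and let each covariate store its bits from all $J$ constructions. Since the two illnesses have the same covariate parents, we may replace $W_2$ by $W_1$ wherever it occurs as a starting vertex or receiver. Let $t_j\in\{V,W_1\}$ be the resulting starting vertex, and define $\alpha_j=u_1\oplus\bigoplus_{e_i=t_j}m_i$ within construction $j$. Let $B=1$ exactly when all messages with receiver $B$ vanish.

As in Appendix D.4, given $B=1$ the $\alpha_j$ are independent fair bits, they are jointly independent of $C'$, and $C_j$ determines $\alpha_j$. Set

$$
\mathbb P(V=1\mid\mathcal X)=\tfrac12\prod_{t_j=V}\epsilon^{\alpha_j},\qquad
w_1=\tfrac13\prod_{t_j=W_1}\epsilon^{\alpha_j},\qquad w_2=\tfrac13 .
$$

For $C'$ we have $r=1$, $\pi_1\in[2^{-J-1},1/2]$ and $\rho/(1-\rho)\in[1,2^J]$. Thus (4) is bounded uniformly in $\epsilon\in(0,1)$.

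Also, $\mathbb P_1(\alpha_j=1)=1/2$. If $t_j=V$, then (4) gives $\sigma^2_{C_j}\ge\mathbb E_1[1/\pi_1(C_j)]\ge1/\epsilon$. If $t_j=W_1$, then

$$
\sigma_{C_j}^2\ge\chi_{C_j}\ge\frac{\mathbb P_1(\alpha_j=1)^2}{\mathbb P_0(\alpha_j=1)}\ge\frac1{4\epsilon}.
$$

Let $\epsilon\to0$, perturbing each law as in Appendix D.3. The last assertion follows from Corollary 1(b). ∎

**Corollary 3.** Let $\Sigma$ be the covariance matrix of $\varphi=(\varphi_{C_1},\dots,\varphi_{C_J})^\top$. Let $\tau^2$ be the minimum of $\lambda^\top\Sigma\lambda$ over the simplex, and let $\Lambda$ be the set of minimizers. Uniform convergence on the simplex gives $\hat\tau^2\to\tau^2$ and $\operatorname{dist}(\hat\lambda,\Lambda)\to0$ in probability.

If $\lambda,\lambda'\in\Lambda$, comparison with their midpoint gives $\Sigma(\lambda-\lambda')=0$. Since $\varphi$ lies in the range of $\Sigma$ almost surely, $\lambda^\top\varphi$ is the same function for all $\lambda\in\Lambda$. Replacing $\hat\lambda$ by its nearest point in $\Lambda$ changes $\sqrt n(\tilde\theta-\theta)$ by $o_p(1)$. The central limit theorem then gives the stated limit.

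Every $\varphi_{C_j}$ is positive on vaccinated cases, so $\tau^2>0$. Finally, $\tau^2\le\min_j\sigma_{C_j}^2$, and Corollary 1(a) extends this inequality to every valid subset of $\mathcal O$. ∎
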